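\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\def\E{{\mathbb E}}
\def\reals{{\mathbb R}}
\def\<{\langle}
\def\>{\rangle}
\def\sT{{\sf T}}
\def\KL{{\rm KL}}
\def\Tr{{\rm Tr}}
\def\Cov{{\rm Cov}}
\def\MF{{\rm MF}}
\def\cL{{\mathcal L}}
\def\cQ{{\mathcal Q}}
\def\hq{\hat q}
\def\hX{\widehat X}
\def\tM{\widetilde M}
\def\one{{\bf 1}}
\def\eps{\varepsilon}
\def\de{{\rm d}}
\def\sR{{\sf R}}
\def\sV{{\sf V}}
\def\sU{{\sf U}}
\def\sC{{\sf C}}
\def\sK{{\sf K}}
\def\bBayes{\beta_{\rm Bayes}}
\def\bsp{\beta_{\rm spect}}

\title{A Description-Length Barrier in Variational Inference\\ for Topic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

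\begin{document}
\maketitle

\begin{abstract}
Naive mean field inference can report topics about which the data carry no information. The usual response to a failure of mean field is to optimize the same objective over a richer family, such as mixtures, normalizing flows or autoregressive networks.

We prove that this does not help unless the family can store a constant amount of information per entry of the data. Consider $n$ documents in dimension $d\asymp n$, at any signal-to-noise ratio. Naive mean field is at Kullback-Leibler divergence $\Theta(n)$ from the posterior. An approximation described by $N$ bits lowers this divergence by at most order $N/n$, up to a logarithmic factor, and order $N/n$ is attainable. With $R$ nats per data entry, the least possible divergence is $\Theta(ne^{-2R})$. Every approximation with $N=o(nd)$ that matches the mean field objective inherits its false discoveries. For a spherical spiked model we compute the optimal trade-off exactly, from four bits per entry upwards. There, the instability survives at every such rate, in an explicit window below the detection threshold.
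\end{abstract}

\section{Introduction}

We consider the Gaussian version of latent Dirichlet allocation \cite{BNJ03} studied by Ghorbani, Javadi and Montanari \cite{GJM18}. A corpus of $n$ documents in $\reals^d$ is the matrix
\begin{align}
X=\frac{\sqrt\beta}{d}\,WH^{\sT}+Z\,.\label{eq:model}
\end{align}
The rows $w_a$ of $W\in\reals^{n\times k}$ have the symmetric Dirichlet law $\mu={\rm Dir}(\nu;k)$, the rows $h_i$ of $H\in\reals^{d\times k}$ are ${\sf N}(0,I_k)$, and the entries of $Z$ are ${\sf N}(0,1/d)$, all independently. The parameters $k\ge2$, $\nu>0$, $\beta>0$ are fixed and known, and $n/d\to\delta\in(0,\infty)$. We write $p_0$ for the prior of $(W,H)$ and $p_X$ for the posterior.

Variational inference selects a law $q$ for $(W,H)$ by maximizing the evidence lower bound (ELBO). Up to a term that depends only on $X$, this is
\begin{align}
\cL_X(q)=\sqrt\beta\,\<X,M_q\>-\frac{\beta}{2d}\,\E_q\|WH^{\sT}\|_F^2-\KL(q\|p_0)\,,\qquad M_q\equiv\E_q[WH^{\sT}]\,.\label{eq:elbo}
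\end{align}
Let $\Phi(X)$ be the supremum of $\cL_X$ over all laws, so that $\KL(q\|p_X)=\Phi(X)-\cL_X(q)$. Naive mean field maximizes over product laws, under which all rows are independent. We call its value $\Phi_{\MF}(X)$.

It was shown in \cite{GJM18} that the uninformative mean field solution can become unstable while $\beta$ is still too small for any estimator to correlate with the truth. That paper asked whether a better approximation removes the problem. It showed that one can remove it by changing the \emph{objective} to the TAP free energy, and cautioned that this correction depends on the generative model. Most work on variational inference keeps the objective, which makes sense for any model, and changes the \emph{family} \cite{JJ98,RM15,WWZ19}. How rich does the family have to be?

We answer this question for all families at once, in terms of the number $N$ of nats needed to describe the fitted approximation.
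\begin{description}
\item[Each nat of accuracy costs about $n$ nats of description.] No approximation improves on naive mean field by more than order $N/n$, up to a logarithm, and order $N/n$ can be achieved (Theorem \ref{thm:exchange}). Thus a family with $n^{1.99}$ parameters is, to leading order, no better than the product laws.
\item[The posterior is incompressible.] If $N=Rnd$, the least possible divergence is of order $ne^{-2R}$. A lower bound also holds in Wasserstein distance, whatever criterion is used for fitting (Theorem \ref{thm:rate}).
\item[The instability is inherited.] Where naive mean field finds spurious structure, so does every approximation with $N=o(nd)$ and an ELBO that is as good (Theorem \ref{thm:false}).
\item[A finite rate narrows the instability but need not remove it.] In a spherical spiked model with detection threshold $\lambda=1$, we find the least divergence in closed form. All optimal families report spurious structure for $1-\rho_R<\lambda\le1$, where $\rho_R\sim e^{-2R-1}$, and none does for smaller $\lambda$ (Theorem \ref{thm:exact}).
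\end{description}
The first two statements hold for all $(k,\nu,\delta,\beta)$, on both sides of the information-theoretic threshold.

Section \ref{sec:toy} explains the mechanism in a simpler model. Section \ref{sec:main} states the results for topic models, including a version for word counts, and Section \ref{sec:exact} gives the exact solution. The remaining proofs are in the appendices.

\subsection{Related literature}

The TAP approach of \cite{GJM18} was developed rigorously for ${\mathbb Z}_2$-synchronization in \cite{FMM21,CFM23}. The accuracy of mean field for latent Dirichlet allocation with given topics is characterized in \cite{ZMS25}. These works analyze particular approximations.

Some limits of richer families are known. A mixture of $K$ product laws improves the ELBO by at most $\log K$ \cite{JJ98}, and there is a capacity bound for autoencoders with conditionally independent decoders \cite{BWV26}. Both use the special form of the family. Jain, Koehler and Mossel \cite{JKM18} treat families closed under products and conditioning, and construct for each of them a worst-case Ising model on which it errs by order $n$. Here the family is arbitrary and the data come from the assumed model. Closest in spirit is the theorem of Al-Ghattas and Gamarnik \cite{AG26} that shallow circuits do not improve on the energy of product states in quantum spin glasses. Their proof uses the locality of the circuits, and their objective has no entropy term.

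Our argument applies a bound on the mean field error to the conditional expectation of the data given the fitted approximation. Such bounds, for interactions of small Frobenius norm, are due to \cite{BM17,JKM18,Eld20,Aug21}; applied to $X$ itself they give nothing. Lemma \ref{lem:mf} is a variant of them, proved with a spectral splitting as in \cite{KLR22}. Lemma \ref{lem:info} is a standard information inequality, of the kind used in \cite{RZ16}. The converse bounds at positive rate follow the pattern of the Shannon lower bound \cite{CT06}. A rate-distortion bound for Wishart matrices under squared error appears in \cite{MZ24}.

\subsection{Notations}

We use $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $|\cdot|$ for the Euclidean norm. The $a$-th row of $X$ is $X_a$. Logarithms are natural, $I(\,\cdot\,;\cdot\,)$ is mutual information, and ${\sf h}$ is differential entropy. The Wasserstein distance ${\sf W}_2$ refers to the Euclidean norm on pairs $(W,H)$. Constants $C,c>0$ depend only on the model parameters, and $n$ is always large enough. We set
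\[
\omega(t)=t\log(e+n/t)\,.
\]
This function is increasing and concave, and $\omega(t)=o(n)$ if $t=o(n)$. Under \eqref{eq:model}, all moments of $\|X\|$ are bounded, and $\|X\|\le C$ with probability at least $1-e^{-cn}$.

\section{A first example: ${\mathbb Z}_2$-synchronization}\label{sec:toy}

Let $\sigma$ be uniform on $\{\pm1\}^n$. Let $X$ be symmetric with zero diagonal and $X_{ij}=\lambda\sigma_i\sigma_j/n+Z_{ij}$, where $(Z_{ij})_{i<j}$ are independent ${\sf N}(0,1/n)$. The ELBO is $\cL_X(q)=\frac\lambda2\<X,\E_q\sigma\sigma^{\sT}\>-\KL(q\|p_0)$, and $\Phi,\Phi_{\MF}$ are defined as before. We start from the fact that a short description says little about the noise.

\begin{lemma}\label{lem:info}
Suppose that, given a random variable $x$, the coordinates of $Y$ are independent and sub-Gaussian with variance proxy $s^2$. Then, for any random variable $U$,
\[
\E\,\big|\E[\,Y-\E(Y|x)\mid U\,]\big|^2\le 2s^2\,I(Y;U|x)\,.
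\]
If $Y$ is a function of $X$ and $x\to X\to U$ is a Markov chain, then $I(Y;U|x)\le I(X;U)$.
\end{lemma}
\begin{proof}
Let $b=\E(Y|x,U)-\E(Y|x)$. The Donsker-Varadhan formula with test function $\<b,\cdot\>/s^2$ gives $\KL(P_{Y|x,U}\|P_{Y|x})\ge|b|^2/(2s^2)$. Take expectations and apply Jensen's inequality. The last claim follows from data processing and the chain rule.
\end{proof}

\begin{proposition}\label{prop:toy}
Let $\cQ$ be any set of at most $e^N$ laws on $\{\pm1\}^n$, chosen before seeing the data. Then, for a numerical constant $C$,
\[
\E\max_{q\in\cQ}\cL_X(q)\le\E\,\Phi_{\MF}(X)+C\lambda\sqrt{\lambda^2n+N}\,.
\]
\end{proposition}
\begin{proof}
Let $\hq$ be the maximizer and $\hX=\E[X|\hq]$. The ELBO is affine in the data, so $\E\cL_X(\hq)=\E\cL_{\hX}(\hq)\le\E\Phi(\hX)$. By \cite[Corollary 2.9]{Aug21}, $\Phi(Y)\le\Phi_{\MF}(Y)+C\lambda\sqrt n\,\|Y\|_F$ for every symmetric $Y$ with zero diagonal. Lemma \ref{lem:info} gives $\E\|\hX\|_F^2\le2\lambda^2+8N/n$. Finally $\Phi_{\MF}$ is convex, so $\E\Phi_{\MF}(\hX)\le\E\Phi_{\MF}(X)$.
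\end{proof}

A family with $N=o(n^2)$ sees only the matrix $\hX$, and for that matrix mean field is already exact to leading order. The same proof applies to the Sherrington-Kirkpatrick model at any temperature.

\section{Limits of variational families for topic models}\label{sec:main}

\subsection{Description length}

We return to model \eqref{eq:model}. An \emph{approximation} is a law $\hq$ for $(W,H)$, computed from $X$ and possibly an independent random seed, with $\E\|M_{\hq}\|_*^2<\infty$. No limit is placed on computation. Since the ELBO depends on the data only through $\<X,M_q\>$, we only charge for the description of $M_q$.

\begin{definition}
An approximation $\hq$ has \emph{description length at most $N$} if there is a matrix $\tM$, computed from $X$ and the seed, such that
\[
I(X;\tM)\le N\,,\qquad \E\|M_{\hq}-\tM\|_*^2\le1\,.
\]
\end{definition}

The following cases are covered; the last two follow by truncation and rounding.
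\begin{enumerate}
\item If $\hq$ belongs to a finite family $\cQ$ fixed in advance, then $N=\log|\cQ|$. A flow, an autoregressive network or any other model specified by $P$ numbers of $b$ bits has $N\le Pb\log2$.
\item Suppose that a fixed family has $P$ real parameters in a box of polynomial size, and that $M_q$ is Lipschitz in them with a polynomial constant. Then $N=O(P\log n)$.
\item If $M_{\hq}$ has rank at most $r$ and $\E\|M_{\hq}\|_*^4\le n^{C}$, then $N=O(rn\log n)$. This includes mixtures of $r/k$ laws of the form $q(W)q(H)$, even if the factors are produced by an encoder that reads the data.
\end{enumerate}

\subsection{The price of improving on mean field}

Let $\sK_n=\E[\Phi(X)-\Phi_{\MF}(X)]$ be the expected divergence of the best product law from the posterior.

\begin{theorem}\label{thm:exchange}
Fix any $k,\nu,\delta,\beta$.
\begin{itemize}
\item[(a)] Every approximation of description length at most $N$ satisfies
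\[
\E\,\KL(\hq\|p_X)\ge\sK_n-C\Big(1+\frac Nn\Big)\log\Big(e+\frac{n^2}{n+N}\Big)\,.
\]
\item[(b)] For $Cn\log n\le N\le nd$, some approximation of description length at most $N$ satisfies
\[
\E\,\KL(\hq\|p_X)\le\sK_n-c\,\frac Nn\,.
\]
\end{itemize}
\end{theorem}

In particular, an improvement of order $n$ is possible if and only if $N$ is at least of order $nd$. The next theorem describes that regime.

\begin{theorem}\label{thm:rate}
Fix any $k,\nu,\delta,\beta$. There are constants $c,C$ such that the following hold for every $R>0$.
\begin{itemize}
\item[(a)] Approximations of description length at most $Rnd$ satisfy
\[
\liminf_{n\to\infty}\frac1n\E\,\KL(\hq\|p_X)\ge c\,e^{-2R}\,,\qquad
\liminf_{n\to\infty}\frac1n\E\,{\sf W}_2(\hq,p_X)^2\ge c\,e^{-4R}\,.
\]
\item[(b)] There are families with $\log|\cQ_n|\le Rnd$ and $\limsup_n n^{-1}\E\min_{q\in\cQ_n}\KL(q\|p_X)\le Ce^{-2R}$.
\end{itemize}
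\end{theorem}

Part (a) applies to naive mean field, by case 3 above and Lemma \ref{lem:moments}. Hence $\sK_n=\Theta(n)$ for every $\beta>0$. Combining the two theorems,
\begin{align}
N=o(nd)\quad\Longrightarrow\quad\E\,\KL(\hq\|p_X)\ge(1-o(1))\,\sK_n\,.
\end{align}

\subsection{Instability}

Let $P=\one_n\one_n^{\sT}/n$ and $\Pi=I_n-P$. The matrix $\Pi WH^{\sT}$ records how the documents differ from one another. Define
\[
\bBayes=\sup\big\{\beta:\ \E\|\Pi M_{p_X}\|_F^2=o(n^2)\big\}\,.
\]
The expectation is nondecreasing in $\beta$, since one can add noise to the data. Below $\bBayes$, no estimator correlates with $\Pi WH^{\sT}$.

The number $\Phi_{\MF}(PX)$ is the largest value of $\cL_X$ over product laws that give all documents the same marginal (see Appendix \ref{app:two}). We say that mean field is \emph{unstable} at $\beta$ if, for some $c>0$, with high probability
\begin{align}
\Phi_{\MF}(X)\ge\Phi_{\MF}(PX)+cn\,.\label{eq:unstable}
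\end{align}
This is a global form of the instability of \cite{GJM18}. A rich family can hide it from the marginal means, for example by averaging over relabelings of the topics. We therefore use a statistic that does not depend on the labels. Let $U_r,V_r$ contain the top $r$ left and right singular vectors of $\Pi M_{\hq}$, and put
\[
T_r(W,H)=\frac1n\Tr\big(U_r^{\sT}\,\Pi WH^{\sT}\,V_r\big)\,.
\]

\begin{theorem}\label{thm:false}
Let $\beta<\bBayes$ and suppose that mean field is unstable at $\beta$. Let $\hq$ have description length at most $N=o(nd)$ and satisfy $\cL_X(\hq)\ge\Phi_{\MF}(X)-o_P(n)$. Take any integers $r=r_n$ with $1+N/n\ll r\ll n$. Then
\[
\E_{\hq}\,T_r\ge c\ \text{ with high probability,}\qquad\text{whereas}\qquad \E\,\E_{p_X}T_r^2\to0\,.
\]
The constant $c>0$ does not depend on $\hq$ or $r$.
\end{theorem}

The approximation asserts that a fixed fraction of the variation among documents lies along $o(n)$ explicit directions. The true factors have a vanishing component along these directions. The hypotheses hold on a large interval in the main example of \cite{GJM18}.

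\begin{proposition}\label{prop:two}
Let $k=2$, $\nu\ge1$, $\delta>0$, and $\bsp=2(2\nu+1)/\sqrt\delta$. Then $\bBayes\ge\bsp$, and mean field is unstable at every $\beta\ge\bsp/2$. Hence Theorem \ref{thm:false} applies on $[\bsp/2,\bsp)$.
\end{proposition}

\subsection{Word counts}

The comparison with mean field does not require Gaussian noise. Let $g_1,\dots,g_d\in\reals^k$ be i.i.d.\ from a fixed centered law with bounded support, and let
\begin{align}
X_{ai}\sim{\rm Poisson}\Big(\frac Ld\Big(1+\frac{\<w_a,g_i\>}{\sqrt L}\Big)\Big)\label{eq:counts}
\end{align}
independently. Documents have about $L$ words, and the scaling of the topics keeps the signal-to-noise ratio bounded.

\begin{proposition}\label{prop:counts}
In model \eqref{eq:counts}, let $L\to\infty$ with $L\le d$. If $I(X;\hq)=o\big(nL\log(ed/L)\big)$, then
\[
\E\,\KL(\hq\|p_X)\ge\E\inf_{q\ {\rm product}}\KL(q\|p_X)-o(n)\,.
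\]
\end{proposition}

Here $nL\log(ed/L)$ is the order of the number of bits needed to store the corpus.

\section{The instability at finite rate}\label{sec:exact}

Can a well-designed family with a constant number of bits per entry avoid the instability? We settle this for optimal families in the spherical analogue of Section \ref{sec:toy}. Let $x$ be uniform on the sphere of radius $\sqrt n$ in $\reals^n$, let $\lambda>0$, and
\[
X=\frac\lambda n\,xx^{\sT}+Z\,,
\]
where $Z$ is symmetric with density proportional to $e^{-n\Tr Z^2/4}$. Write $\Sigma_q=\E_q[xx^{\sT}]$, a matrix of trace $n$. The fraction of the signal that $q$ attributes to a few dominant directions is measured by
\[
\sC_K(q)=\frac1n\sum_{j=1}^n\big(\lambda_j(\Sigma_q)-K\big)_+\,.
\]
We say that $\hq$ has \emph{condensate} $\kappa$ if, for each $\eps>0$ and all large enough fixed $K$, we have $|\sC_K(\hq)-\kappa|\le\eps$ with high probability. For $\theta\in(0,1]$ and $\rho\in(0,1)$, define
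\begin{align}
\sR(\theta,\rho)&=\frac12\log\frac{\theta^2}{\rho}-\frac{\theta^2}2-\sum_{j\ge1}\frac{\rho^j}{j(j+2)}\,,\\
\sV(\theta,\rho)&=\frac\lambda2\Big(\theta+\frac1\theta\Big)-\frac12\log\frac\lambda\theta-\frac{\theta^2}4-1-\frac{1-\rho}{2\rho}\log(1-\rho)\,.
\end{align}
Extend $\sV$ to $\rho=0$ by continuity, and let $\theta_0=\min(\lambda,1/\lambda)$.

\begin{theorem}\label{thm:exact}
Let $\lambda>0$ and $R\ge4\log2$. The equations
\begin{align}
\theta=\min\Big\{\frac{\lambda}{1-\rho},\,1,\,\frac1\lambda\Big\}\,,\qquad\sR(\theta,\rho)=R\label{eq:fp}
\end{align}
have a unique solution $(\theta,\rho)$. Set ${\sf D}=\sV(\theta_0,0)-\sV(\theta,\rho)$, and consider families $\cQ_n$, fixed in advance, with $\log|\cQ_n|\le Rn^2/2$.
\begin{itemize}
\item[(a)] Every such sequence has $n^{-1}\min_{q\in\cQ_n}\KL(q\|p_X)\ge{\sf D}-o_P(1)$, and for some sequence the left side converges to ${\sf D}$ in probability.
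\item[(b)] If $\hq\in\cQ_n$ and $n^{-1}\KL(\hq\|p_X)\to{\sf D}$ in probability, then $\hq$ has condensate
\[
\kappa=1-(1-\rho)\,\theta/\lambda\,.
\]
For the posterior, $\sC_K(p_X)\le(1-\lambda^{-2})_++\eps$ with high probability, for each $\eps>0$ and all large $K$.
\end{itemize}
\end{theorem}

Let $\rho_R$ solve $\sR(1,\rho_R)=R$, so that $\rho_R\sim e^{-2R-1}$ as $R\to\infty$. Solving \eqref{eq:fp} gives three phases:
\[
\kappa=\begin{cases}
0&\text{if }\lambda\le1-\rho_R\,,\\
1-(1-\rho_R)/\lambda&\text{if }1-\rho_R<\lambda\le1\,,\\
1-(1-\rho)/\lambda^2&\text{if }\lambda>1\,.
\end{cases}
\]
In the second phase every optimal family has a positive condensate and the posterior has none. In the third phase every optimal family has a larger condensate than the posterior.

The proof shows why. For given $\theta$, optimal compression shrinks the bulk of $\Sigma_q$ by the factor $1-\rho$. The prior fixes the trace of $\Sigma_q$. Once $\theta$ cannot increase any further, the missing variance is placed along the top eigenvectors of the data, whether or not they carry signal.

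\section{Discussion}

The failure found in \cite{GJM18} is shared by all approximations that maximize the ELBO and are much shorter than the data. Our results leave three ways around it. One can fit a number of parameters comparable to the number of data entries. One can build $X$ into the approximation, as collapsed methods do through an exact conditional law \cite{TNW06}; such methods need not have small description length. Or one can replace the ELBO, as in the TAP approach, which optimizes over $O(n)$ variables without representing a joint law.

Several questions remain. The two bounds of Theorem \ref{thm:exchange} differ by a logarithm. We verified the hypotheses of Theorem \ref{thm:false} only for two topics and $\nu\ge1$. The exact trade-off is open below four bits per entry, and for the topic model itself.

\appendix

\section{Deterministic estimates}

In this appendix $X$ is an arbitrary $n\times d$ matrix. Both $\Phi$ and $\Phi_{\MF}$ are convex, being suprema of affine functions.

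\begin{lemma}\label{lem:moments}
We have $-\beta n/2\le\cL_X(p_0)\le\Phi(X)\le Cn(1+\|X\|^2)$. If $\cL_X(q)\ge\Phi_{\MF}(X)-n$, and in particular if $q=p_X$, then
\[
\E_q\|H\|_F^2\le Cn(1+\|X\|^2)\,,\qquad\|M_q\|_*\le Cn(1+\|X\|)\,.
\]
\end{lemma}
\begin{proof}
Put $a^2=\E_q\|H\|_F^2$. Since $|w_a|\le1$, we have $\|M_q\|_*\le a\sqrt n$. The Donsker-Varadhan formula with test function $\|H\|_F^2/4$ gives $\KL(q\|p_0)\ge a^2/4-Cn$. So $\cL_X(q)\le a\sqrt{\beta n}\,\|X\|-a^2/4+Cn$. The bound on $\cL_X(p_0)$ follows from \eqref{eq:elbo}, and the claims follow.
\end{proof}

Comparing densities shows that
\begin{align}
\mu'\propto e^{g}\mu\,,\quad|g|\le f\qquad\Longrightarrow\qquad\Tr\,\Cov(\mu')\ge e^{-2f}\,\Tr\,\Cov(\mu)=c\,e^{-2f}\,.\label{eq:var}
\end{align}
Next, let $Q(W)=\beta W^{\sT}W/d$ and
\[
F_X(W,Q)=\frac\beta2\Tr\big[W^{\sT}XX^{\sT}W(I+Q)^{-1}\big]-\frac d2\log\det(I+Q)\,.
\]
Gaussian integration over $H$ gives
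\begin{align}
\Phi(X)&=\log\int e^{F_X(W,Q(W))}\mu^{\otimes n}(\de W)\,,\label{eq:phi}\\
\Phi_{\MF}(X)&=\sup_{q}\Big\{F_X\big(\E_qW,\E_qQ(W)\big)-\KL(q\|\mu^{\otimes n})\Big\}\,,\label{eq:phimf}
\end{align}
where $q$ ranges over product laws of $W$. To compare these, we need a mean field bound that allows an arbitrary concave term.

\begin{lemma}\label{lem:mf}
Let $\pi$ be a product law for $x=(x_1,\dots,x_n)$, where each $x_a$ lies in a Euclidean unit ball. Let $\psi$ be concave and continuously differentiable, and let $J\succeq0$. Then
\[
\log\E_\pi e^{\psi(x)+\<x,Jx\>/2}\le G+C\omega(\Tr J)\,,\qquad G\equiv\sup_q\Big\{\psi(m)+\tfrac12\<m,Jm\>-\KL(q\|\pi)\Big\}\,,
\]
where $q$ ranges over product laws and $m=\E_qx$.
\end{lemma}
\begin{proof}
Let $t=\Tr J$. Split $J=J_0+J_1$ according to whether eigenvalues are at most or above $1/2$. The rank $r$ of $J_1$ is at most $2t$.

Fix $y$ in the range of $J_1$, and put $f(x)=\psi(x)+\<x,J_0x\>/2+\<J_1^{1/2}y,x\>-|y|^2/2$. Let $\Lambda^*$ be the Legendre transform of $\Lambda(b)=\log\E_\pi e^{\<b,x\>}$, and let $m$ maximize $f-\Lambda^*$. Then $\nabla f(m)\in\partial\Lambda^*(m)$. So the product law $q\propto e^{\<\nabla f(m),x\>}\pi$ has mean $m$, and $\KL(q\|\pi)=\Lambda^*(m)$. Completing the square in $y$ gives $f(m)-\Lambda^*(m)\le G$. With $\xi=x-m$, concavity gives $f(x)\le f(m)+\<\nabla f(m),\xi\>+\<\xi,J_0\xi\>/2$. For a standard Gaussian vector $g$, Hoeffding's lemma now yields
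\[
\E_\pi e^{f}\le e^{G}\,\E_g\E_qe^{\<J_0^{1/2}g,\xi\>}\le e^G\det(I-J_0)^{-1/2}\le e^{G+t}\,.
\]
This proves the claim if $r=0$.

Otherwise let ${\cal Z}$ be the expectation in the statement. Draw $x$ from the corresponding Gibbs law, and let $y=J_1^{1/2}x+g'$ with $g'$ standard Gaussian on the range of $J_1$. The density of $y$ is $(2\pi)^{-r/2}\E_\pi e^f/{\cal Z}$. Hence ${\sf h}(y)\ge\frac r2\log2\pi+\log{\cal Z}-G-t$. Let $(\gamma_j,v_j)$ be the nonzero eigenpairs of $J_1$ and $l_j=\E\<x,v_j\>^2$, so that $\sum_jl_j\le n$. The Gaussian bound on entropy gives
\[
{\sf h}(y)\le\frac12\sum_{j\le r}\log\big(2\pi e(1+\gamma_jl_j)\big)\le\frac r2\log2\pi e+\frac t2+\frac r2\log\Big(1+\frac nr\Big)\,.
\]
Compare the two bounds and use $r\le2t$.
\end{proof}

\begin{lemma}\label{lem:topicmf}
For every matrix $X$, we have $\Phi(X)\le\Phi_{\MF}(X)+C\omega(1+\|X\|_F^2)$.
\end{lemma}
\begin{proof}
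If $\|W\|_F^2\le n$, the function $F_X(W,\cdot)$ is $\ell n$-Lipschitz on $\{Q\succeq0\}$, with $\ell=C(1+\|X\|^2)$. Take a $1/n$-net of $\{Q\succeq0:\Tr Q\le\beta n/d\}$ with at most $n^C$ points. Maximizing over $Q_0$ in the net,
\[
F_X(W,Q(W))\le\max_{Q_0}\Big\{F_X(W,Q_0)-\ell n^2\|Q(W)-Q_0\|_F^2\Big\}+2\ell\,.
\]
Insert this in \eqref{eq:phi} and bound the maximum of exponentials by their sum. Apply Lemma \ref{lem:mf} to each term, with $x_a=(w_a,w_a\otimes w_a)/\sqrt2$. The penalty is concave in $x$, and the quadratic form $F_X(\cdot,Q_0)$ corresponds to $J\succeq0$ with $\Tr J\le C\|X\|_F^2$. For $m=\E_qW$ and $\bar Q=\E_qQ(W)$, the Lipschitz bound gives
\[
F_X(m,Q_0)-\ell n^2\|\bar Q-Q_0\|_F^2\le F_X(m,\bar Q)+\ell/4\,.
\]
By \eqref{eq:phimf}, the total error is at most $C(\omega(\|X\|_F^2)+\ell+\log n)$.
\end{proof}

The last estimate is a form of strong convexity, valid at every $\beta$.

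\begin{lemma}\label{lem:convex}
For all matrices $X$ and $\Delta$,
\[
\nabla^2\Phi(X)[\Delta,\Delta]\ge n\exp\Big\{-C(1+\|X\|^2)+\frac1n\sum_{a=1}^n\log|\Delta_a|^2\Big\}\,.
\]
\end{lemma}
\begin{proof}
All expectations are under $p_X$. The left side is $\beta\,{\rm Var}\<\Delta^{\sT}W,H\>$. Given $W$, the rows of $H$ are independent Gaussians with covariance $(I+Q(W))^{-1}\succeq cI$. So the variance is at least $c\,\E\|\Delta^{\sT}W\|_F^2$. Given $H$, the rows of $W$ are independent, so
\[
\E\|\Delta^{\sT}W\|_F^2\ge\sum_av_a|\Delta_a|^2\,,\qquad v_a=\E\,\Tr\,\Cov(w_a|H)\,.
\]
The law of $w_a$ given $H$ satisfies \eqref{eq:var} with $f_a=\sqrt\beta\,|H^{\sT}X_a|+\beta\|H\|_F^2/(2d)$. Thus $\log v_a\ge-C-2\E f_a$. Cauchy-Schwarz and Lemma \ref{lem:moments} give $n^{-1}\sum_a\E f_a\le C(1+\|X\|^2)$. Conclude with the inequality of arithmetic and geometric means.
\end{proof}

\section{Proof of Theorem \ref{thm:exchange} and Proposition \ref{prop:counts}}

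\subsection{Lower bound}

Lemma \ref{lem:info} with $x=(W,H)$ shows that every $U$ computed from $X$ and the seed satisfies
\begin{align}
\E\|\E[X|U]\|_F^2\le C\big(1+I(X;U)/n\big)\,.\label{eq:small}
\end{align}
Put $\hX=\E[X|\tM]$ and $\Delta=X-\hX$. Since $\E\<\Delta,\tM\>=0$,
\begin{align}
|\E\<\Delta,M_{\hq}\>|\le\E\big[\|\Delta\|\,\|M_{\hq}-\tM\|_*\big]\le C\,.\label{eq:orth}
\end{align}
As $\cL_X(\hq)=\cL_{\hX}(\hq)+\sqrt\beta\<\Delta,M_{\hq}\>$, it follows that
\begin{align}
\E\cL_X(\hq)\le\E\Phi(\hX)+C\,.\label{eq:key}
\end{align}
By Lemma \ref{lem:topicmf}, \eqref{eq:small} and Jensen's inequality, the right side is at most $\E\Phi_{\MF}(X)+C\omega(1+N/n)$. This is part (a).

\subsection{Upper bound}

Choose a product law with $\cL_X\ge\Phi_{\MF}(X)-1$, and replace its $W$-factors by the optimal ones given its $H$-factors. Call the result $q$. Let $\bar w_a,\bar h_i$ be its means and $v_a=\Tr\,\Cov_q(w_a)$. Consider the event that $\|X\|\le C$ and $\sum_i|X_{ai}|\ge\sqrt d/2$ for all $a$. By Gaussian concentration it has probability at least $1-e^{-cn}$. On this event, Lemma \ref{lem:moments} and \eqref{eq:var} give $\sum_i|\bar h_i|^2\le Cn$ and $\sum_av_a\ge cn$, as in the proof of Lemma \ref{lem:convex}.

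Set $b_{ai}={\rm sign}(X_{ai})/\sqrt d$ and $\xi_i=\sum_ab_{ai}(w_a-\bar w_a)$. For $S\subseteq[d]$ and $\eta>0$, let $q_S$ be the image of $q$ under the map $h_i\mapsto h_i+\eta\xi_i$, $i\in S$. For fixed $W$ this is a translation, so it preserves entropy. Expanding \eqref{eq:elbo} gives $\cL_X(q_S)-\cL_X(q)=\sum_{i\in S}G_i$, where
\[
G_i=\eta\sqrt{\frac\beta d}\sum_a|X_{ai}|v_a-\eta\,\E_q\<\bar h_i,Q(W)\xi_i\>-\frac{\eta^2}2\,\E_q\<\xi_i,(I+Q(W))\xi_i\>\,.
\]
By independence, $\E_q[Q(W)\xi_i]=(\beta/d)\sum_ab_{ai}\E_q[w_aw_a^{\sT}(w_a-\bar w_a)]$, which has norm at most $C/\sqrt d$. The last expectation in $G_i$ is at most $C$. Hence $\sum_{i\le d}G_i\ge c\eta n-C\eta\sqrt n-C\eta^2n\ge c'n$ for a small constant $\eta$. Let $S$ index the $\lfloor N/(2n)\rfloor$ largest $G_i$. Then $\hq=q_S$ gains at least $cN/n$.

The entries of $M_{\hq}$ are $\<\bar w_a,\bar h_i\>+\eta\,b_{ai}v_a1_{i\in S}$. Round $\bar w_a,\bar h_i,v_a$ to precision $n^{-5}$ to obtain $\tM$. Outside the event, take $\hq=q$ and $\tM=0$; by Lemma \ref{lem:moments} this contributes $o(1)$ to $\E\|M_{\hq}-\tM\|_*^2$. The matrix $\tM$ takes at most $2^{n|S|}e^{Cn\log n}\le e^N$ values. This proves (b).

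\subsection{Proof of Proposition \ref{prop:counts}}

Put $p=L/d$, $\eps=L^{-1/2}$ and $y_{ai}=\<w_a,g_i\>$. Up to a function of $X$, the log-likelihood is
\[
\sum_{a,i}\Big[\eps(X_{ai}-p)y_{ai}-\frac{\eps^2}2X_{ai}y_{ai}^2\Big]+O\Big(\eps^3\sum_{a,i}X_{ai}\Big)\,,
\]
uniformly in the latent variables. The remainder has expectation $O(n/\sqrt L)=o(n)$, so we may drop it. The sum equals $\<x,Jx\>/2$, where $x$ consists of the $n+d$ blocks $(w_a,w_a\otimes w_a)$ and $(g_i,g_i\otimes g_i)$, rescaled to the unit ball. The matrix $J$ is affine in $X$ and has zero diagonal blocks.

Let $\widehat J=\E[J|\hq]$ and $\hX=\E[X|\hq]$. Apply Lemma \ref{lem:mf} to the positive part of $\widehat J$, with the negative part in $\psi$. The mean field error for $\widehat J$ is then at most $C\omega(\sqrt n\|\widehat J\|_F)$. By the argument of Proposition \ref{prop:toy}, it suffices to prove $\E\|\widehat J\|_F^2=o(n)$. We have $\|\widehat J\|_F^2\le C+CL^{-1}\sum_{a,i}(\hX_{ai}-p)^2$.

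Fix $K\ge4$ and condition on the latent variables. The variable $\min(X_{ai},K)$ is dominated in convex order by $K$ times a Bernoulli variable of mean $u\le p/2$. Such a Bernoulli variable has variance proxy $(1-2u)/(2\log\frac{1-u}u)\le C/\log(e/p)$ \cite{KS98}. The rest, $(X_{ai}-K)_+$, has second moment at most $\E X_{ai}^3/K\le Cp/K$. The conditional mean of $X_{ai}$ is $p+O(p\eps)$. Lemma \ref{lem:info} gives
\[
\E\|\widehat J\|_F^2\le C+\frac{CK^2\,I(X;\hq)}{L\log(e/p)}+\frac{Cn}K\,.
\]
Divide by $n$, let $n\to\infty$, and then let $K\to\infty$.

\section{Proof of Theorem \ref{thm:rate}}

\subsection{Lower bounds}

Keep the notation $\hX,\Delta$. We have
\[
\sum_a{\sf h}(\Delta_a)\ge{\sf h}(X|\tM)\ge{\sf h}(Z)-Rnd=\frac{nd}2\log\frac{2\pi e}d-Rnd\,.
\]
Let $s_d\le d(2\pi e/d)^{d/2}$ be the area of the unit sphere in $\reals^d$. Comparison with the probability density $|y|^{1-d}e^{-|y|}/s_d$ gives
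\[
{\sf h}(\Delta_a)\le\log s_d+(d-1)\,\E\log|\Delta_a|+\E|\Delta_a|\,.
\]
Since $\E|\Delta_a|\le C$, we get $n^{-1}\sum_a\E\log|\Delta_a|^2\ge-2R-o(1)$. Lemma \ref{lem:convex} and Jensen's inequality imply, uniformly in $t\in[0,1]$,
\begin{align}
\E\,\nabla^2\Phi(\hX+t\Delta)[\Delta,\Delta]\ge cn\,e^{-2R}\,.\label{eq:hess}
\end{align}
Also $\E\<\nabla\Phi(\hX),\Delta\>=0$. Taylor's formula gives $\E\Phi(X)-\E\Phi(\hX)\ge cne^{-2R}/2$, and the first bound follows from \eqref{eq:key}.

For the second, note that $\nabla\Phi(X)=\sqrt\beta M_{p_X}$. Integrating \eqref{eq:hess} and using \eqref{eq:orth},
\[
\E\<\Delta,M_{p_X}-M_{\hq}\>\ge cne^{-2R}-C\,.
\]
Couple $(W,H)\sim p_X$ and $(W',H')\sim\hq$ optimally, and write $WH^{\sT}-W'H'^{\sT}=(W-W')H^{\sT}+W'(H-H')^{\sT}$. By Lemma \ref{lem:moments},
\[
\|M_{p_X}-M_{\hq}\|_*\le C\sqrt n\,(1+\|X\|)\,{\sf W}_2(\hq,p_X)\,.
\]
Cauchy-Schwarz completes the proof, since $\|\Delta\|$ and $\|X\|$ have bounded fourth moments.

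\subsection{Upper bound}

For $R$ below any fixed constant, the family $\{p_0\}$ suffices by Lemma \ref{lem:moments}. For larger $R$ we use dithered quantization. Let $\eps\le1$ and $a=\eps/(2\sqrt d)$. Shift the lattice $2a{\mathbb Z}^{n\times d}$ uniformly at random, and let $Y$ be its nearest point to $X$. Then $E=Y-X$ is independent of $X$, with independent entries uniform on $[-a,a]$, and $\E\|E\|^2\le C$. We have
\[
\KL(p_Y\|p_X)=\Phi(X)-\Phi(Y)+\<\nabla\Phi(Y),E\>\,,
\]
and $\E\Phi(X)\le\E\Phi(Y)$ by convexity. A uniform variable $u$ on $[-a,a]$ satisfies $\E[uf(u)]=\frac12\E[(a^2-u^2)f'(u)]$. Applying this to each entry,
\[
\E\,\KL(p_Y\|p_X)\le\frac{a^2}2\,\E\,\Tr\nabla^2\Phi(Y)\le\frac{\beta a^2}2\,\E\,\E_{p_Y}\|WH^{\sT}\|_F^2\le C\eps^2n\,.
\]
Fix a shift for which this bound holds. Let $\cQ_n$ consist of the prior and the laws $p_y$, for lattice points with $\|y\|_F\le3\sqrt n$. A volume bound gives $|\cQ_n|\le(C_1/\eps)^{nd}$. The event $\|Y\|_F>3\sqrt n$ has vanishing probability, and using the prior on it costs $o(n)$. Take $\eps=C_1e^{-R}$.

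\section{Instability: proofs}

\subsection{Proof of Theorem \ref{thm:false}}

\emph{The approximation.} Since $\|PX\|_F\le\|X\|$, Lemma \ref{lem:topicmf} gives $\Phi(PX)\le\Phi_{\MF}(PX)+C\log n$ with high probability. By \eqref{eq:unstable}, with high probability,
\[
\sqrt\beta\,\<X,\Pi M_{\hq}\>=\cL_X(\hq)-\cL_{PX}(\hq)\ge\Phi_{\MF}(X)-\Phi(PX)-o_P(n)\ge cn\,.
\]
The same bound, with a smaller $c$, holds for $\Pi\tM$. Let $B$ be $\Pi\tM$ with its top $r$ singular values removed, so that $\|B\|_F\le\|\tM\|_*/\sqrt r$. By Lemma \ref{lem:moments}, $\|\tM\|_*\le Cn$ with high probability. Let $\chi$ be the sign of $\<X,B\>$ on that event, and $0$ otherwise. Applying \eqref{eq:small} to $U=(\tM,\chi)$,
\[
\E\big[\chi\<X,B\>\big]=\E\big\<\E[X|U],\chi B\big\>\le Cn\sqrt{(1+N/n)/r}=o(n)\,.
\]
So $\<X,\Pi\tM-B\>\ge cn$ with high probability. As $\|X\|\le C$, the top $r$ singular values of $\Pi\tM$ sum to at least $c'n$. The corresponding sum for $\Pi M_{\hq}$ differs by $O_P(1)$, and it equals $n\,\E_{\hq}T_r$.

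\emph{The truth.} Let $\Theta=\Pi WH^{\sT}$ for the true factors. Choose $t\to0$ with $r/t=o(n)$. Introduce the side information $y=(\sqrt t\,W+G_1,\sqrt t\,H+G_2)$, where $G_1,G_2$ are independent standard Gaussian matrices. Then $I(W,H;y)\le Ctn$. We first show that $y$ does not help to estimate $\Theta$.

Fix $\beta'\in(\beta,\bBayes)$. For $b\in[\beta,\beta']$ let $X^b=PX+(\sqrt b/d)\Theta+\Pi Z$, and put
\[
e(b)=\E\|\E[\Theta|X^b]\|_F^2\,,\qquad e_y(b)=\E\|\E[\Theta|X^b,y]\|_F^2\,.
\]
Both are nondecreasing. Moreover $e(\beta')=o(n^2)$, because $X^{\beta'}$ can be simulated from data at level $\beta'$. In a Gaussian channel, the derivative of the mutual information in the signal-to-noise ratio is half the minimum mean square error \cite{GSV05}. Applying this with and without $y$,
\[
\frac1{2d}\int_\beta^{\beta'}(e_y-e)\,\de b=I(W,H;y|X^\beta)-I(W,H;y|X^{\beta'})\le Ctn\,.
\]
Hence $e_y(\beta)=o(n^2)$.

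On the other hand, $y$ determines $\Theta_r=U_r^{\sT}\Theta V_r=(U_r^{\sT}\Pi W)(V_r^{\sT}H)^{\sT}$ accurately. Substituting $y/\sqrt t$ for $(W,H)$ estimates it with mean square error at most $C(nr/t+r^2/t^2)=o(n^2)$. Conditioning on $X$, $y$ and the seed therefore gives $\E\|\Theta_r\|_F^2\le e_y(\beta)+o(n^2)=o(n^2)$. Since $\Theta_r$ has rank at most $k$, we have $T_r^2\le k\|\Theta_r\|_F^2/n^2$. The true factors have conditional law $p_X$, which finishes the proof.

\subsection{Proof of Proposition \ref{prop:two}}\label{app:two}

Rotate $\reals^2$ so that $w=(1/\sqrt2,u)$, and identify $\mu$ with the law of $u$. It has density proportional to $(1-2u^2)_+^{\nu-1}$ on $|u|<1/\sqrt2$ and variance $s=1/(2(2\nu+1))$. Thus $\bsp=1/(s\sqrt\delta)$.

\emph{Step 1: $\bBayes\ge\bsp$.} We use the conditional second moment method, as in \cite{PWBM18}. Let $u\in\reals^n$ and $h\in\reals^d$ be the second columns of $W$ and $H$. Then $\Theta=\Pi uh^{\sT}$, and $X$ is the sum of $Y^\beta=(\sqrt\beta/d)uh^{\sT}+Z$ and a matrix independent of $(u,h,Z)$. The identity of \cite{GSV05} reads
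\[
\KL(P_{Y^\beta}\|P_Z)=\frac1{2d}\int_0^\beta\E\|\E[uh^{\sT}|Y^b]\|_F^2\,\de b\,.
\]
The integrand is nondecreasing, so it suffices to show that the left side is $o(n)$ for all $\beta<\bsp$.

The law $\mu$ is sub-Gaussian with variance proxy $s$, since its moment of order $2j$ is $(2j-1)!!\prod_{l=1}^j(4\nu+4l-2)^{-1}\le(2j-1)!!\,s^j$. Let ${\cal E}=\{|u|^2\le(1+\eps)sn,\ |h|^2\le(1+\eps)d\}$, and let $(u',h')$ be an independent copy. Integrating first over $h'$ and then over $u'$,
\[
\E\big[e^{\beta\<u,u'\>\<h,h'\>/d}1_{\cal E}\big]\le\E\big[e^{(1+\eps)\beta^2\<u,u'\>^2/(2d)}1_{\cal E}\big]\le\Big(1-(1+\eps)^2\beta^2s^2\frac nd\Big)^{-1/2}\,.
\]
This is bounded for small $\eps$. So the law of $Y^\beta$ given ${\cal E}$ has bounded $\chi^2$-divergence from $P_Z$. By convexity, $\KL(P_{Y^\beta}\|P_Z)\le C+\frac\beta{2d}\E[|u|^2|h|^21_{{\cal E}^c}]=o(n)$.

\emph{Step 2: the best common marginal.} In \eqref{eq:phimf} for $PX$, the term $F_{PX}$ depends only on the average of the factors. By convexity of the divergence, we may take all factors equal to one law $\mu'$. For such laws $F_{PX}=F_X$. Let $\mu'$ have mean $\bar u$ and variance $\sigma'$. We have $|X^{\sT}\one|^2/n\to\tau\equiv1+\beta\delta/2$ in probability. By the rank-one update formulas, the objective divided by $n$ is, up to a uniform $o_P(1)$ error,
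\[
\frac1{2\delta}\Big[\frac{\tau a}{1+a}-\log(1+a)\Big]-{\cal A}(\mu')\,,\qquad{\cal A}(\mu')=\KL(\mu'\|\mu)+\frac1{2\delta}\log(1+\beta\delta\sigma')\,,
\]
where $a=\beta\delta\big(\frac12+\bar u^2/(1+\beta\delta\sigma')\big)$. The bracket is largest when $1+a=\tau$, that is, when $\bar u=0$.

By compactness, ${\cal A}$ has a minimizer $\mu_*$. Let $\sigma$ be its variance and $t=\beta/(1+\beta\delta\sigma)$. Bounding the logarithm by its tangent shows that $\mu_*$ and its mean minimize $\KL(\mu'\|\mu)+\frac t2\E_{\mu'}(u-b)^2$ over $(\mu',b)$. The minimum over $\mu'$ is $-\log\E_\mu e^{-t(u-b)^2/2}$. For $\nu\ge1$ the law $\mu$ is symmetric and unimodal, so this is minimized only at $b=0$. Hence $\mu_*=\mu_t\propto e^{-tu^2/2}\mu$. Being centered, it attains $\Phi_{\MF}(PX)$ up to $o_P(n)$.

\emph{Step 3: its variance.} Let $\sigma(t)$ be the variance of $\mu_t$ for general $t\ge0$. For $\nu>1$ put $\phi=t+4(\nu-1)/(1-2u^2)$, which increases with $u^2$. Integration by parts under $\mu_t$ gives $\E[u^2\phi]=1$ and $\E[u^4\phi]=3\sigma(t)$. Chebyshev's association inequality, with weight $u^2$, then gives $\E u^4\le3\sigma(t)^2$. This extends to $\nu=1$ by continuity. Since $\de\sigma/\de t=-\frac12{\rm Var}(u^2)\ge-\sigma^2$, we get $1/\sigma(t)\le1/s+t$.

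Put $x=\beta\sigma$ and $\alpha=\sqrt\delta$. For $\beta\ge\bsp/2$ we have shown that
\[
\frac1x\Big(1-\frac x{1+\delta x}\Big)\le\frac1{\beta s}\le2\alpha\,.
\]
If $x\le1/(1+2\alpha)$, the left side is at least $\alpha(1+2\alpha)(2+\alpha)/(1+\alpha)^2>2\alpha$. Therefore $x>1/(1+2\alpha)$, or equivalently
\begin{align}
\frac{\beta\sigma(1+\sqrt\delta)^2}{1+\beta\delta\sigma}>1\,.\label{eq:crit}
\end{align}

\emph{Step 4: an improvement of order $n$.} The top left singular vector $v$ of $\Pi Z$ is uniform on the unit sphere of $\one^\perp$ and independent of $(W,H)$. So $|X^{\sT}v|\to1+\sqrt\delta$ in probability. Fix $\eta>0$. Truncating $\sqrt n\,v$ at a large constant and recentering gives, with high probability, a vector $e\perp\one$ with
\[
\max_a|e_a|\le K(\eta)\,,\qquad|e|^2\le n\,,\qquad|X^{\sT}e|^2\ge\big((1+\sqrt\delta)^2-\eta\big)n\,.
\]
Give document $a$ the law $(1+\eps e_au)\mu_t(\de u)$. Its mean is $\eps\sigma e_a$. Expectations of even functions do not change, and neither does $\E_qQ(W)$. The objective in \eqref{eq:phimf} thus increases by
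\[
\frac{\eps^2\sigma}2\Big[\frac{\beta\sigma\,|X^{\sT}e|^2}{1+\beta\sigma n/d}-|e|^2\Big]-O(\eps^3K^3n)\,.
\]
By \eqref{eq:crit} this is at least $cn$, if we choose $\eta$ and then $\eps$ small. This proves \eqref{eq:unstable}.

\section{Proof of Theorem \ref{thm:exact}}

Substitute the first equation of \eqref{eq:fp} in the second. The resulting function of $\rho$ is continuous, tends to $+\infty$ at $0$, and is negative near $1$. Every solution has $\rho\le\theta^2e^{-2R}\le\theta^2/256$. On $(0,1/256]$ the slope is at most $-1/(2\rho)+1/(1-\rho)<0$. So there is exactly one solution $(\theta,\rho)$, which we now fix.

\subsection{Reduction to matrices}

The ELBO is $\cL_X(q)=\frac\lambda2\<X,\Sigma_q\>-\KL(q\|p_0)$. Put $z(t)=\lambda(t+1/t)$ and $\theta_*=\min(1,1/\lambda)$. The spectral law of $X$ tends to the semicircle law, its smallest eigenvalue tends to $-2$, and its largest tends to $z(\theta_*)/\lambda$ \cite{FP07}. For $0<t\le\theta_*$ and $\Sigma\succ0$ define
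\[
A=z(t)I-\lambda X\,,\qquad\Psi_t(\Sigma;X)=\frac{nz(t)}2-\frac12\Tr(A\Sigma)+\frac12\log\det\Sigma\,.
\]
For $t<\theta_*$, call a symmetric matrix $X$ \emph{typical} if the spectrum of $A$ lies in $[1/C_t,C_t]$ and the spectral law of $X$ is within $\eps_n$ of the semicircle law in ${\sf W}_1$. Here $C_t$ is large and $\eps_n\to0$ slowly. The data are typical with high probability. For typical matrices,
\begin{align}
\frac1n\log\det A\to\log\frac\lambda t+\frac{t^2}2\,,\qquad\frac1n\Tr A^{-1}\to\frac t\lambda\,,\qquad\frac1n\Tr X^2\to1\,.\label{eq:typ}
\end{align}

Multiply a sample from $q$ by an independent factor $\chi_n/\sqrt n$. This preserves $\Sigma_q$ and the divergence from the prior, and makes the prior standard Gaussian. Hence $\KL(q\|p_0)\ge-\frac12\log\det\Sigma_q$, and
\begin{align}
\cL_X(q)\le\Psi_t(\Sigma_q;X)\,.\label{eq:up}
\end{align}
Laws with singular $\Sigma_q$ have infinite divergence and can be discarded.

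Conversely, let $\|\Sigma\|=O(1)$ and $\Tr\Sigma/n\to1-\kappa'$ with $\kappa'\ge0$. Let $v$ be within $1/n$ of the top eigenvector of $X$. Let $q$ be the law of $\sqrt n\,g/|g|$ for $g\sim{\sf N}(\sqrt{\kappa'n}\,v,\Sigma)$. Data processing gives $\KL(q\|p_0)\le-\frac12\log\det\Sigma+o(n)$, and $|g|^2/n\to1$ in $L^2$. Therefore
\begin{align}
\cL_X(q)\ge\Psi_t(\Sigma;X)-\frac{n\kappa'}2\big(z(t)-z(\theta_*)\big)-o_P(n)\,.\label{eq:lift}
\end{align}

For $t<\theta_0$ and typical $X$, the maximum of $\Psi_t$ is attained at $\Sigma=A^{-1}$ and equals $n\sV(t,0)+o(n)$. Use \eqref{eq:up} and \eqref{eq:lift}, and let $t\uparrow\theta_0$. In this limit $\kappa'\to0$ or $z(t)\to z(\theta_*)$. We recover the free energy of \cite{KTJ76}: $\Phi(X)/n\to\sV(\theta_0,0)$. For (a), it remains to show that the best ELBO is $n\sV(\theta,\rho)+o_P(n)$.

\subsection{Converse}

Fix $t<\theta$. Let $s=\lfloor n/\rho\rfloor$ and $S=GG^{\sT}/s$, with $G\in\reals^{n\times s}$ standard Gaussian. Let $f_\Sigma$ be the density that $X$ would have if $A$ were the Wishart matrix $\Sigma^{-1/2}S\Sigma^{-1/2}$:
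\[
f_\Sigma(X)=\frac{\lambda^{n(n+1)/2}(\det\Sigma)^{s/2}(\det A)^{(s-n-1)/2}\,e^{-s\Tr(A\Sigma)/2}}{(2/s)^{ns/2}\,\Gamma_n(s/2)}\,,\qquad A\succ0\,,
\]
where $\Gamma_n(s/2)=\pi^{n(n-1)/4}\prod_{j=0}^{n-1}\Gamma(\frac{s-j}2)$. By Stirling's formula, the logarithm of the denominator is
\[
n^2\Big[\frac14\log\frac{2\pi\rho}n-\frac3{4\rho}+\frac38-\frac{(1-\rho)^2}{4\rho^2}\log(1-\rho)\Big]+o(n^2)\,.
\]
The density $f_0$ of $Z$ satisfies $\log f_0=\frac{n^2}4(\log\frac n{2\pi}-1)+o(n^2)$ on typical matrices. Also
\[
\sum_{j\ge1}\frac{\rho^j}{j(j+2)}=\frac14+\frac1{2\rho}+\frac{1-\rho^2}{2\rho^2}\log(1-\rho)\,.
\]
Combining these with \eqref{eq:typ} gives, uniformly over all $\Sigma\succ0$ and typical $X$,
\begin{align}
\log\frac{f_\Sigma(X)}{f_0(X)}=\frac{n^2}2\,\sR(t,\rho)+s\big[\Psi_t(\Sigma;X)-n\sV(t,\rho)\big]+o(n^2)\,.\label{eq:identity}
\end{align}

The density of the data is at most $f_0(X)e^{\lambda n\|X\|/2}$. So for each fixed $\Sigma$,
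\begin{align}
\E\big[1_{\{X\text{ typical}\}}\,f_\Sigma(X)/f_0(X)\big]\le e^{O(n)}\int_{\rm typical}f_\Sigma\,.\label{eq:markov}
\end{align}
The integral is at most one. Sum over any fixed set ${\cal S}$ of at most $e^{Rn^2/2}$ matrices and apply Markov's inequality. By \eqref{eq:identity},
\begin{align}
\frac1n\max_{\Sigma\in{\cal S}}\Psi_t(\Sigma;X)\le\sU(t)+o_P(1)\,,\qquad\sU(t)\equiv\sV(t,\rho)+\frac\rho2\big(R-\sR(t,\rho)\big)\,.\label{eq:conv}
\end{align}
As $t\uparrow\theta$, $\sU(t)\to\sU(\theta)=\sV(\theta,\rho)$. With \eqref{eq:up}, this proves the lower bound in (a).

\subsection{Achievability}

To attain the bound, we need $\Sigma$ such that typical matrices carry most of the mass of $f_\Sigma$. The next lemma supplies it. Its proof follows the perturbation idea of \cite{BV95}.

\begin{lemma}\label{lem:deconv}
Let $0<t<1$ and $\rho\le t^2/200$. There is a law $\varpi$ with compact support in $(0,\infty)$ and $\int y^{-1}\varpi(\de y)=(1-\rho)t$, with the following property. If deterministic matrices $T\succ0$ have limiting spectral law $\varpi$, then the limiting spectral law of $T^{1/2}ST^{1/2}$ is the semicircle law centered at $a=t+1/t$.
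\end{lemma}
\begin{proof}
Put $u=u(v)=v^2+av$, and define
\[
\zeta(v)=\frac{1+u}{v(1+\rho u)}=\frac1v+v+a+e(v)\,,\qquad e(v)=-\frac{\rho(1+u)(v+a)}{1+\rho u}\,.
\]
For $|v|\le3$ we have $|v+a|\le5/t$ and $|u|\le15/t$, so $|e|\le1/2$ and $|\rho vu|\le1/2$. By Cauchy's estimate, the derivatives of $e$ and $\rho vu$ are at most $1/2$ in modulus on $|v|\le2$. Both functions are real on the real axis, so their imaginary parts there are at most $|{\rm Im}\,v|/2$ in modulus.

Let $\Omega=\{|v|<2,\ {\rm Im}\,v<0\}$. On its circular boundary ${\rm Im}\,\zeta\le\frac14{\rm Im}\,v\le0$, and on its diameter $\zeta$ is real or infinite. By the argument principle, all $y$ in the upper half plane have the same number of preimages in $\Omega$. This number is one, as is seen for large $y$ from the simple pole at $0$. Call the preimage $v(y)$, and put ${\cal G}(y)=v(1+\rho u)$ at $v=v(y)$. Then ${\cal G}$ is analytic, ${\rm Im}\,{\cal G}<0$, and $y{\cal G}(y)\to1$ at infinity. So ${\cal G}(y)=\int(y-y')^{-1}\varpi(\de y')$ for a probability law $\varpi$. Its support is compact because ${\cal G}$ is real-analytic near infinity.

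On $[-t,0)$, $u$ increases from $-1$ to $0$ with positive derivative. Hence $\zeta'<0$ there, and $\zeta$ maps this interval onto $(-\infty,0]$. Thus ${\cal G}$ extends analytically, with real values, across a neighborhood of $(-\infty,0]$ in $\reals$. So $\varpi$ is supported in $(0,\infty)$, and $\int y^{-1}\de\varpi=-{\cal G}(0)=(1-\rho)t$.

By \cite{Sil95}, the Stieltjes transform $v=v(x)$ of the limiting law of $T^{1/2}ST^{1/2}$ solves
\[
v=\int\frac{\varpi(\de y)}{x-y(1-\rho+\rho xv)}\,.
\]
Near infinity there is a unique solution with $xv\to1$. The transform of the semicircle law centered at $a$ satisfies $xv=1+u(v)$. For it the right side equals ${\cal G}(\zeta(v))/(1+\rho u)=v$, as required.
\end{proof}

Take $t<\theta$ close enough to $\theta$ that the lemma applies. Let $T$ be the diagonal matrix of quantiles of $\varpi$, and $\Sigma=(\lambda T)^{-1}$. Then $\|\Sigma\|=O(1)$ and $\Tr\Sigma/n\to(1-\rho)t/\lambda<1$.

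Under $f_\Sigma$ the matrix $X$ is typical with high probability. Further, $\Tr S/n\to1$ and $n^{-1}\log\det S\to-1-\frac{1-\rho}\rho\log(1-\rho)$, so $\Psi_t(\Sigma;X)=n\sV(t,\rho)+o_P(n)$. By \eqref{eq:identity}, the set of typical $X$ with $\Psi_t(\Sigma;X)\ge n\sV(t,\rho)-o(n)$ has $f_0$-probability at least $e^{-n^2\sR(t,\rho)/2-o(n^2)}$. Since $f_0$ is rotation invariant, some typical $X$ satisfies, for a Haar orthogonal matrix $O$,
\[
{\mathbb P}_O\Big(\Psi_t(O\Sigma O^{\sT};X)\ge n\sV(t,\rho)-o(n)\Big)\ge e^{-n^2\sR(t,\rho)/2-o(n^2)}\,.
\]
After a rotation, any two typical matrices differ by $o(n)$ in nuclear norm. So the bound holds for all typical $X$.

Since $\sR(\cdot,\rho)$ is increasing, we can pick $R'\in(\sR(t,\rho),R)$. Draw $\lceil e^{R'n^2/2}\rceil$ independent rotations. For each typical $X$, one of them succeeds with probability $1-o(1)$. Fix a draw that succeeds with high probability over the data. Pair each rotation with each point $v$ of a $1/n$-net of the unit sphere, which has $e^{O(n\log n)}$ points, and apply \eqref{eq:lift}. This gives a family of admissible size whose best ELBO, divided by $n$, is at least
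\[
\sV(t,\rho)-\frac12\Big(1-\frac{(1-\rho)t}\lambda\Big)\big(z(t)-z(\theta_*)\big)-o_P(1)\,.
\]
By \eqref{eq:fp}, one of the two factors vanishes as $t\uparrow\theta$. A diagonal argument completes the proof of (a).

\subsection{The condensate}

Write $\Sigma_K$ for $\Sigma$ with its eigenvalues capped at $K$. If $\Sigma=\Sigma_q$, then $\Tr\Sigma_K=n(1-\sC_K(q))$. By assumption, $\cL_X(\hq)=n\sU(\theta)+o_P(n)$.

\emph{Upper bound.} Let $\Sigma=\Sigma_{\hq}$. We have $z(\theta)I-\lambda X\succeq-o_P(1)I$ and $\log\det\Sigma\le\log\det\Sigma_K+n/K$. So for $t<\theta$,
\[
\cL_X(\hq)\le\Psi_\theta(\Sigma;X)\le\Psi_t(\Sigma_K;X)-\frac n2\big(z(t)-z(\theta)\big)\sC_K(\hq)+\frac n{2K}+o_P(n)\,.
\]
Applying \eqref{eq:conv} to the capped matrices gives
\[
\sC_K(\hq)\le\frac{2(\sU(t)-\sU(\theta))+1/K}{z(t)-z(\theta)}+o_P(1)\,.
\]
Differentiation shows that $2\sU'(t)/z'(t)=1-(1-\rho)t/\lambda$. By Cauchy's mean value theorem, the fraction is below $\kappa+\eps$ for $t$ close to $\theta$ and $K$ large. The same argument applies to $p_X$, with $\rho=0$, $\theta=\theta_0$ and $\sU=\sV(\cdot,0)$, because then \eqref{eq:conv} holds for the maximum over all $\Sigma$. It gives the bound $1-\theta_0/\lambda=(1-\lambda^{-2})_+$.

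\emph{Lower bound.} Fix $K$ and $\eps$. Consider $q\in\cQ_n$ with $\sC_K(q)\le\kappa-\eps$, and let $\Sigma=\Sigma_q$. Put $\phi(y)=1/\max(y,1/4)$. Under $f_\Sigma$,
\[
\Tr A^{-1}=\Tr(\Sigma S^{-1})\ge\Tr(\Sigma_K\phi(S))\,.
\]
By rotation invariance and the Marchenko-Pastur law, the right side has mean $(1+o(1))\Tr\Sigma_K/(1-\rho)\ge n(\theta/\lambda+\eps)$. It is $CK$-Lipschitz in $G$. Indeed, $\phi(S)$ is a block of the Lipschitz function $y\mapsto\phi(y^2)$ applied to the symmetric dilation of $G/\sqrt s$, and $\|\Sigma_K\|_F\le K\sqrt n$.

Typical matrices have $\Tr A^{-1}\le n\theta/\lambda+o(n)$. By Gaussian concentration, the integral in \eqref{eq:markov} is at most $e^{-\gamma n^2}$, where $\gamma=\gamma(K,\eps)>0$ does not depend on $t$. For these members of $\cQ_n$, the bound \eqref{eq:conv} therefore improves to $\sU(t)-\rho\gamma$. This is smaller than $\sU(\theta)$ when $t$ is close to $\theta$. So with high probability $\hq$ is not one of them, which proves (b).

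\end{document}
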